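\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PN}{\ensuremath{\mathrm{PN}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\hid}{hid}
\setlist{nosep,leftmargin=*}

\title{\textbf{Causal Attribution for Rare Outcomes\\ under Weak Hidden Confounding}}
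\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an outcome is rare, the probability of necessity (\PN) can be approximated from case--control data without knowing the prevalence $p_0$. Rarity can also amplify small violations of exchangeability. We determine this amplification for every causal diagram with discrete observed variables and an edge from exposure to outcome. Hidden causes may add variance $\eps_X$ to the mechanism of the exposure, and each covariate may either have its own variance bound or be left unrestricted. A fractional covering program on the diagram defines a number $\sigma\in[0,1]$, and covariate adjustment has error $O[\{\eps_X(1+\sigma/p_0)\}^{1/2}]$. For $p_0\le\sigma$ this order, capped at one, is minimax when the covariates have enough levels. If all covariates precede the exposure and may affect the outcome, the minimax error has order $\min\{1,(\eps_X\sigma/p_0)^{1/2}\}$ at every prevalence up to $1/3$. The rare-outcome approximation is therefore reliable in the window $\eps_X\sigma\ll p_0\ll1$, and no method is reliable below it. With a common bound $\eps$, the lower edge is $\eps^\kappa$, where $\kappa$ can be $1$, $\infty$, or any rational number at least $2$.
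\end{abstract}

\section{Introduction}

The probability of necessity is the share of exposed cases who would have escaped the outcome had they not been exposed \citep{Pearl1999,TianPearl2000}. For uncommon diseases it is usually studied with case--control data, which do not reveal the prevalence $p_0$. In the tradition of \citet{Cornfield1951}, \citet{Sui2026} give a functional $\theta_E$ that equals \PN{} under exchangeability and monotonicity, and a prevalence-free functional $\theta_A$ with $\theta_A-\theta_E=O(p_0)$. In their analysis, a rarer outcome only improves the approximation. Exchangeability, however, is at best approximately true. A confounded subpopulation that is negligible among the controls can contain all the cases.

Sensitivity to a hidden common cause of exposure and outcome is well understood. \citet{Cornfield1959} and \citet{DingVanderWeele2016} bound the bias by risk ratios. Other work bounds the fraction of affected units \citep{HorowitzManski1995,BonviniKennedy2022} or an average measure of dependence such as explained variance \citep{CinelliHazlett2020,Assaad2021,Chernozhukov2022}. Less is known when hidden causes connect the exposure and the outcome through other measured variables. \citet{Greenland2003} and \citet{DingMiratrix2015} find that such collider bias tends to be of higher order in particular binary and linear models, and \citet{Cinelli2019} treat general linear models. For general diagrams, \citet{SchulmanSrivastava2016} study the numerical stability of identification, while \citet{Duarte2024} and \citet{Duarte2026} compute bounds for a given distribution by optimization. Bounds under outcome-dependent sampling are given by \citet{Gabriel2022} and \citet{JunLee2024}.

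To our knowledge, none of these results determines how the error depends on the prevalence in a general diagram. Two questions are thus open. How rare may the outcome be before weak hidden confounding overturns an attribution? And can a method that knows the diagram tolerate a rarer outcome than covariate adjustment does?

We answer both questions. From the diagram and the bounds on confounding we compute a number $\sigma$, which we call the relay probability. Under monotonicity, and with the exposed share of cases bounded away from zero,
\[
|\theta_A-\PN|\ \lesssim\ p_0+\eps_X^{1/2}+\Big(\frac{\eps_X\sigma}{p_0}\Big)^{1/2},
\]
where $\eps_X$ bounds the variance that hidden causes add to the exposure probability. Once $p_0\le\sigma$, no method improves on the last term, capped at one, even with infinite cohort data. Adjustment therefore attains the optimal critical prevalence $\eps_X\sigma$ in every diagram, without knowledge of the hidden structure. When all covariates precede the exposure and may affect the outcome, we obtain the minimax order on both sides of $\sigma$. We also give conditions under which the breakdown occurs at every unconfounded observed law, with all values of \PN{} in $[0,1]$ compatible with the data.

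The case of a direct confounder, $\sigma=1$, is essentially a Cauchy--Schwarz bound of the kind found in the work cited above. The contribution is the solution for all diagrams. The upper bound combines a sequential search over the hidden variables with the factorization of \citet{TianPearl2002} and the inequality of \citet{Finner1992}, which \citet{Renou2019} applied to networks of independent sources. The lower bounds build on the parity constructions of \citet{ShpitserPearl2006} and \citet{Evans2021}, and on the idea of discarding wrong guesses that underlies the detection loophole in Bell experiments \citep{Pearle1970}.

Section~2 defines the model and the relay probability and states the error bounds. Section~3 shows that the bounds are optimal. Section~4 gives examples, and Section~5 discusses limitations. All proofs are in the Supplementary Material that follows the main text.

\section{Causal attribution under weak hidden confounding}

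\subsection{Notation and basic setup}

Fix a directed acyclic graph $G$ with observed vertices $V\cup\{Y\}$. The set $V$ consists of a binary exposure $X$ and covariates, each with finitely many and at least two levels. The binary outcome $Y$ has no children. The hidden variables $U=(U_h)_{h\in\cH}$ are finite in number, have no parents, and are mutually independent with arbitrary laws. Write $\pa(v)$ and $\hid(v)\subseteq\cH$ for the observed and hidden parents of $v$, and $\hid(A)=\bigcup_{v\in A}\hid(v)$.

In a \emph{model}, each observed variable is a function of its parents and its own independent noise. This defines the potential outcomes $Y_0$ and $Y_1$. Let $\cA$ be the set of configurations of $V$. For $a\in\cA$ and $v\in V$, let $k_v(a)$ be the probability that the mechanism of $v$ returns $a_v$, given $U$ and the parent values $a_{\pa(v)}$. Let $k_Y(a)$ be the corresponding probability that $Y=1$. These are random variables, and $k_v(a)$ depends only on $U_{\hid(v)}$. Define
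\[
\bar k_v(a)=\E\,k_v(a),\qquad d_v=\max_{a\in\cA}|k_v(a)-\bar k_v(a)|.
\]
Put $p_0=\Pp(Y=1)$ and $\eta=\Pp(X=1\mid Y=1)$, both assumed positive. Choose a set $\cW\subseteq V$ of \emph{weak} variables with $X\in\cW$, and numbers $\eps_v\in(0,1]$ for $v\in\cW$. The variables in $F=V\setminus\cW$ are \emph{free}.

\begin{assumption}[Positivity]\label{a:pos}
$\Pp(V=a)\ge\gamma>0$ for all $a\in\cA$.
\end{assumption}

\begin{assumption}[Weak confounding]\label{a:weak}
$\E\,d_v^2\le\eps_v$ for all $v\in\cW$.
\end{assumption}

\begin{assumption}[Risk ceiling]\label{a:ceil}
$k_Y(a)\le\Lambda p_0$ for all $a\in\cA$, where $3\le\Lambda\le1/p_0$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
$Y_1\ge Y_0$ with probability one.
\end{assumption}

Assumption~\ref{a:weak} replaces exchangeability. For a binary $v$ without observed parents, $\E\,d_v^2$ is the variance of $v$ explained by its hidden causes. Free variables may depend on hidden causes in any way that respects positivity. Assumption~\ref{a:ceil} is vacuous for $\Lambda=1/p_0$, which is our main case. A smaller $\Lambda$ expresses outside knowledge about how far risk can be concentrated.

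The causal target is
\[
\theta=\frac{p_0-\Pp(Y_0=1)}{p_0\,\eta}.
\]
It equals $\PN=\Pp(Y_0=0\mid X=1,Y=1)$ under Assumption~\ref{a:mono} and is a lower bound for \PN{} otherwise \citep{TianPearl2000}. Let $Z$ be any set of covariates that contains $\pa(X)$ and no descendant of $X$. With $e(z)=\Pp(X=0\mid Z=z)$ and $e_0(z)=\Pp(X=0\mid Y=0,Z=z)$, the functionals of \citet{Sui2026} are
\[
\theta_E=\frac1\eta\Big[1-\E\Big\{\frac{1-X}{e(Z)}\,\Big|\,Y=1\Big\}\Big],\qquad
\theta_A=\frac1\eta\Big[1-\E\Big\{\frac{1-X}{e_0(Z)}\,\Big|\,Y=1\Big\}\Big].
\]
Case--control data determine $\theta_A$, and together with $p_0$ they determine $\theta_E$. Some results are sharper under the following condition, which holds when all covariates precede the exposure and none is excluded as a direct cause of the outcome.

\begin{condition}[No exclusion restrictions]\label{c:full}
$Y$ is the only child of $X$, every covariate is a parent of $Y$, and $Z=V\setminus\{X\}$.
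\end{condition}

Throughout, $c$, $C$ and $\eps_*$ are positive constants that depend only on $G$, $\cA$ and $\gamma$.

\subsection{The relay probability of a diagram}

Two observed vertices are \emph{linked} if they have a common hidden parent. A set $A$ of observed vertices with $Y\in A$ is \emph{transmitting} if
\begin{enumerate}[label=(\roman*)]
\item any two of its vertices are joined by a path of links inside $A$, and
\item each of its vertices has a directed path to $Y$ inside $A$.
\end{enumerate}
These are the vertex sets of the $Y$-rooted C-trees of \citet{ShpitserPearl2006}. A union of transmitting sets is transmitting. Hence, for $S\subseteq V$, the set $S\cup\{Y\}$ has a largest transmitting subset $\langle S\rangle$, which increases with $S$. It is the closure of $Y$ in the induced subgraph, in the terminology of \citet{Evans2021}.

\begin{definition}
For a list $s=(v_1,\ldots,v_m)$ of $m\ge0$ distinct weak covariates, put
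\[
A_i=\langle F\cup\{v_1,\ldots,v_i\}\rangle,\qquad H_i=\hid(A_i),\qquad N_i=\hid(v_i)\cap H_{i-1}.
\]
The list is a \emph{relay sequence} if $N_i\ne\emptyset$ for $1\le i\le m$ and $H_i\cap\hid(X)=\emptyset$ for $0\le i<m$. It is \emph{complete} if also $H_m\cap\hid(X)\ne\emptyset$. Its value is
\begin{equation}\label{eq:sigma}
\sigma(s)=\max\Big\{\prod_{h\in\cH}\delta_h:\ \delta\in(0,1]^{\cH},\ \prod_{h\in N_i}\delta_h\le\eps_{v_i}\text{ for }1\le i\le m\Big\}.
\end{equation}
The \emph{relay probability} $\sigma$ is the largest value of a complete relay sequence, or $0$ if there is none.
\end{definition}

The idea is as follows. The outcome can detect a rare value of any hidden parent of a transmitting set, provided all members of the set respond strongly to their hidden causes. A weak covariate $v_i$ can respond strongly only in a subpopulation of mass about $\eps_{v_i}$. The cases can be concentrated in that subpopulation only if it is defined by hidden variables that the outcome already detects, namely those in $N_i$. In \eqref{eq:sigma}, $\delta_h$ is the probability that $U_h$ takes a special value. So $\sigma$ is, up to constants, the mass of the largest subpopulation in which a hidden cause of the exposure can act as a direct cause of the outcome.

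A path of links has \emph{weight} $\prod\eps_v$, where the product is over its weak interior vertices.

\begin{proposition}[Evaluation of $\sigma$]\label{p:sigma}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under Condition~\ref{c:full}, $\sigma$ is the largest weight of a path of links from $Y$ to $X$, or $0$ if there is none.
\item If $\eps_v=\eps<1$ for all $v\in\cW$, then $\eps_X\sigma=\eps^\kappa$, where $\kappa$ depends only on $G$ and $\cW$. The possible values of $\kappa$ are exactly $1$, $\infty$ and the rational numbers in $[2,\infty)$.
\end{enumerate}
\end{proposition}

\subsection{General error bounds}

Cornfield's argument requires a bound on the risk ratio between a hidden cause of the exposure and the outcome. The first theorem derives such a bound from the diagram.

\begin{theorem}[A Cornfield inequality for arbitrary diagrams]\label{t:risk}
Suppose Assumptions~\ref{a:pos}--\ref{a:ceil} hold and $\eps_v\le\eps_*$ for all $v\in\cW$. Then, for $x\in\{0,1\}$,
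\[
\Pp(Y_x=1\mid U_{\hid(X)})\le Cp_0(1+\Lambda\sigma)\quad\text{almost surely}.
\]
\end{theorem}

The hypotheses control the confounding only on average. The conclusion holds at almost every value of $U_{\hid(X)}$, however rare, and this yields the following bounds.

\begin{theorem}[Error of the two functionals]\label{t:upper}
Suppose the hypotheses of Theorem~\ref{t:risk} hold and $\Lambda\eps_X\sigma\le1$.
\begin{enumerate}[label=(\alph*)]
\item In every diagram, $\eta\,|\theta_E-\theta|\le C\{\eps_X(1+\Lambda\sigma)\}^{1/2}$.
\item Under Condition~\ref{c:full}, $\eta\,|\theta_E-\theta|\le C(\Lambda\eps_X\sigma)^{1/2}$.
\item If $p_0\le\gamma/2$, both bounds hold for $\theta_A$ after adding $Cp_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Monotonicity is not used in Theorems~\ref{t:risk} and~\ref{t:upper}. Without it, they describe how well the two functionals approximate the lower bound $\theta$. With $\Lambda=1/p_0$, the error of $\theta_E$ remains $O(\eps_X^{1/2})$ as long as $p_0\ge\sigma$. If $\sigma=0$, this holds however rare the outcome is.
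\end{remark}

\section{Optimality of the error bounds}

\subsection{The minimax error}

We allow a competing method to know the diagram and the whole population law of $(V,Y)$, including $p_0$. Define
\[
\Delta=\inf_{\psi}\ \sup\ \eta\,\big|\psi(\text{law of }(V,Y))-\PN\big|.
\]
The infimum is over all functionals $\psi$, and the supremum is over all models that have prevalence $p_0$ and satisfy Assumptions~\ref{a:pos}--\ref{a:mono}.

\begin{theorem}[Minimax error]\label{t:lower}
Suppose $G$ contains the edge $X\to Y$, every covariate has at least $2^{|\cH|+1}$ levels, and $\gamma\le|\cA|^{-2}$. Suppose also that $\Lambda\sigma\ge1$ or that Condition~\ref{c:full} holds, and put
\[
t=\min\{1,(\Lambda\eps_X\sigma)^{1/2}\}.
\]
\begin{enumerate}[label=(\alph*)]
\item There are two models satisfying Assumptions~\ref{a:pos}--\ref{a:mono} with the same law of $(V,Y)$, prevalence $p_0$ and $\eta=3/4$, in which \PN{} equals $(2-t)/3$ and $(2+t)/3$, respectively.
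\item If $\eps_v\le\eps_*$ for all $v\in\cW$, then $t/4\le\Delta\le Ct$, and $\theta_E$ attains the upper bound.
\end{enumerate}
\end{theorem}

Since the two models have the same observed law, no sample size or sampling design distinguishes them.

\begin{corollary}[Range of validity of the rare-outcome approximation]\label{c:window}
Fix $G$, $\cA$ and $\gamma$ as in the first sentence of Theorem~\ref{t:lower}, and fix $\cW$. Let $\Lambda=1/p_0$, and let $p_0\to0$ and $\eps_X\to0$, with all $\eps_v\le\eps_*$.
\begin{enumerate}[label=(\alph*)]
\item If $\eps_X\sigma/p_0\to0$, then $\eta\,|\theta_A-\PN|\to0$ uniformly over the models satisfying Assumptions~\ref{a:pos}--\ref{a:mono}.
\item Otherwise, no sequence of functionals of the observed law has this property.
\end{enumerate}
\end{corollary}

\begin{remark}
If all covariates precede the exposure, one may take $Z=V\setminus\{X\}$. The functional $\theta_A$ then uses neither $p_0$, nor the bounds $\eps_v$, nor the diagram. By Corollary~\ref{c:window}, it is uniformly accurate whenever any method is. In this limit, knowing the diagram and omitting colliders from the adjustment set does not widen the range of prevalences at which attribution is possible.
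\end{remark}

\subsection{Explaining away a given attribution}

Theorem~\ref{t:lower} uses a least favorable observed law and covariates with many levels. When all variables in $V$ are weak and the exposure has no instrument, neither is needed to locate the threshold.

\begin{theorem}[Breakdown at every observed law]\label{t:point}
Suppose $\cW=V$, $Y$ is the only child of $X$, and $\pa(X)\subseteq\pa(Y)$. There is a constant $C$ such that the following holds whenever $\Lambda\eps_X\sigma\ge C$. Let $P^*$ be any law of $(V,Y)$ that has prevalence $p_0$ and $\eta>0$, satisfies Assumption~\ref{a:pos}, and factorizes according to the observed part of $G$. Then, for every $u\in[0,1]$, some model satisfying Assumptions~\ref{a:pos}--\ref{a:mono} has observed law $P^*$ and $\PN=u$.
\end{theorem}

Conversely, suppose all $\eps_v\le\eps_*$ and $\theta_E>0$. By Theorem~\ref{t:upper}, a model with $\PN=0$ requires
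\[
\eps_X(1+\Lambda\sigma)\ge c\,(\eta\theta_E)^2.
\]
So, for small $\eps_X$, an attribution of fixed size can be explained away if and only if $\Lambda\eps_X\sigma$ is at least of constant order. With no ceiling on risk, this condition reads $p_0\lesssim\eps_X\sigma$.

\begin{remark}
The threshold is the same if confounding is measured by the fraction of affected units. A mechanism that departs from a fixed one only on an event of probability $\eps_v$ has $\E\,d_v^2\le\eps_v+\eps_v^2$, so the upper bounds apply. The models built for Theorem~\ref{t:point} are of this form.
\end{remark}

\section{Examples}

In Table~\ref{tab:ex}, every diagram contains $X\to Y$ and every variable in $V$ is weak. The symbol $\leftrightarrow$ denotes a hidden variable with two children. In the last row, $W_3\to W_2\to W_1\to Y$ and $X\leftrightarrow W_3$, and each of the three pairs of covariates shares a hidden parent with $Y$.

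\begin{table}[ht]
\centering
\caption{Relay probability, and critical prevalence when all $\eps_v=\eps$.}\label{tab:ex}
\smallskip
\begin{tabular}{llcc}
\toprule
Diagram & Other edges & $\sigma$ & Critical $p_0$\\
\midrule
Direct confounder & $X\leftrightarrow Y$ & $1$ & $\eps$\\
Butterfly & $X\leftrightarrow W\leftrightarrow Y$, $W\to X$, $W\to Y$ & $\eps$ & $\eps^2$\\
M-structure & $X\leftrightarrow W\leftrightarrow Y$ & $0$ & none\\
M-structure with $W\to X$ & $X\leftrightarrow W\leftrightarrow Y$, $W\to X$ & $0$ & none\\
Three covariates & see text & $\eps^{3/2}$ & $\eps^{5/2}$\\
\bottomrule
\end{tabular}
\end{table}

The second and fourth diagrams both fail the identification criterion of \citet{ShpitserPearl2006}, yet only the second has a critical prevalence. The threshold is thus not determined by identifiability.

The butterfly arises in studies of several pathogens, such as the one analyzed by \citet{Sui2026}. There $W$ may be an earlier infection that shares one hidden cause with the infection of interest and another with the disease. Take $p_0=0.001$ and $\eps_X=\eps_W=0.04$, and let $W$ have eight levels. Then $\eps_X\eps_W>p_0$, and Theorem~\ref{t:lower}(a) gives two observationally identical models with $\PN=1/3$ and $\PN=1$. Butterfly bias is of higher order in the strength of confounding, but a rare outcome can cancel that advantage.

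\section{Discussion}

Rarity reduces the error from ignoring the prevalence, and it increases the error from hidden confounding. The relay probability determines the second effect, and ordinary covariate adjustment attains the resulting threshold. The results also show which outside information helps: a bound $\Lambda$ on the concentration of risk replaces $1/p_0$ throughout.

The upper bounds are statements about order. Their constants deteriorate with the size of the diagram and with small $\gamma$, and continuous covariates are not covered. Hidden causes that may be dependent must be merged into one vertex. When $\Lambda\sigma<1$ and Condition~\ref{c:full} fails, we show that the error is $O(\eps_X^{1/2})$ but do not determine its exact order. Without the edge $X\to Y$ the upper bounds still hold, but front-door methods may do better.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
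\section*{Supplementary Material}

We use the following inequality of \citet{Finner1992}. Let the variables $U_h$ be independent, and let $f_i\ge0$ be a function of $(U_h)_{h\in N_i}$. If $y_i\ge0$ and $\sum_{i:h\in N_i}y_i\le1$ for every $h$, then
\[
\E\prod_i f_i^{\,y_i}\le\prod_i(\E f_i)^{y_i}.
\]
Conditional expectations given $U_H$ are obtained by integrating out the remaining variables.

\section{Proof of Theorem~\ref{t:risk}}

Put $c_0=(\gamma/2)^{|V|+1}$, $\tau=c_0/(2|V|)$ and $\eps_*=\tau^2$, so that $\E\,d_v\le\tau$ for every weak $v$. For $S\subseteq V$, let $Q_S(a)=\E\prod_{v\in S}k_v(a)$. Numbers in $[0,1]$ satisfy $|\prod x_i-\prod y_i|\le\sum|x_i-y_i|$. Hence $\Pp(V=a)=Q_V(a)$ differs from $Q_F(a)\prod_{v\in\cW}\bar k_v(a)$ by at most $|V|\tau\le\gamma/2$, and
\begin{equation}\label{eq:pos}
Q_F(a)\ge\gamma/2,\qquad\prod_{v\in\cW}\bar k_v(a)\ge\gamma/2\qquad(a\in\cA).
\end{equation}
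Let $\rho=\Pp(Y=1\mid U)$ and $\rho_x=\Pp(Y_x=1\mid U)$. For a set $D$ of observed vertices containing $Y$, define
\[
g_D=\sum_{a\in\cA}\prod_{v\in D}k_v(a).
\]
This is a function of $U_{\hid(D)}$, and it decreases as $D$ grows. We have $\rho=g_{V\cup\{Y\}}$ and
\[
\rho_x=\sum_{a:\,a_X=x}k_Y(a)\prod_{v\in V\setminus\{X\}}k_v(a).
\]
Therefore $\rho_x\le\Lambda p_0$, and $\rho_x\le g_D$ whenever $X\notin D$.

\begin{lemma}\label{l:dom}
For a relay sequence $(v_1,\ldots,v_m)$, put $S=F\cup\{v_1,\ldots,v_m\}$, $A=A_m$ and $H=H_m$. Then
\[
\E(\rho\mid U_H)\ge g_A\Big\{c_0-\sum_{v\in V\setminus S}\E(d_v\mid U_H)\Big\}.
\]
\end{lemma}

\begin{proof}
In $\rho$, replace $k_v$ by $\bar k_v$ for each $v\in V\setminus S$. This changes $\rho$ by at most $g_A\sum_{v\in V\setminus S}d_v$. By \eqref{eq:pos}, the result is at least $(\gamma/2)g_{S\cup\{Y\}}$. It therefore suffices to show that
\begin{equation}\label{eq:peel}
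\E(g_{S\cup\{Y\}}\mid U_H)\ge(\gamma/2)^{|V|}g_A.
\end{equation}
Start with $D=S\cup\{Y\}$. We shrink $D$ while preserving $A\subseteq D$ and $Q_{D\cap F}\ge\gamma/2$. If $D\ne A$, then $D$ is not transmitting, and one of two steps applies.

If $D$ violates (ii), some $v\in D\setminus\{Y\}$ has no child in $D$, and $v\notin A$. Summing over $a_v$ shows that $g_D$ equals $g_{D\setminus\{v\}}$ divided by the number of levels of $v$, which is at most $1/\gamma$. If $v$ is free, then $Q_{(D\setminus\{v\})\cap F}=\sum_{a_v}Q_{D\cap F}\ge\gamma/2$. If $v$ is weak, $D\cap F$ is unchanged. Remove $v$.

If $D$ violates (i), let $D_1$ be the component of $Y$ under links inside $D$, and let $D_2=D\setminus D_1$. Then $A\subseteq D_1$ and $\hid(D_1)\cap\hid(D_2)=\emptyset$. Every $v_i$ has a hidden parent in $H$, so no $v_i$ lies in $D_2$, and $D_2\subseteq F$. Independence gives $Q_{D\cap F}=Q_{D_1\cap F}\,Q_{D_2}$. Both factors are at most one, so both are at least $\gamma/2$. Since $H\subseteq\hid(D_1)$,
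\[
\E(g_D\mid U_H)=\sum_aQ_{D_2}(a)\,\E\Big\{\prod_{v\in D_1}k_v(a)\,\Big|\,U_H\Big\}\ge\frac\gamma2\,\E(g_{D_1}\mid U_H).
\]
Replace $D$ by $D_1$.

After at most $|V|$ steps $D=A$, which proves \eqref{eq:peel}.
\end{proof}

\paragraph{Step 1: A sequential search.}
We build a random relay sequence, starting from the empty one. Given $(v_1,\ldots,v_i)$, stop if $H_i\cap\hid(X)\ne\emptyset$. Otherwise append the first unlisted weak covariate $v$, in a fixed order, for which $\E(d_v\mid U_{H_i})>\tau$. Stop if there is none. An appended $v$ has a hidden parent in $H_i$, because $\E\,d_v\le\tau$. So the list is always a relay sequence.

Let $\Omega_s$ be the event that the search ends at $s=(v_1,\ldots,v_m)$. These finitely many events partition the sample space, and $\Omega_s$ is determined by $U_{H_m}$. Let $\varphi\ge0$ be any integrable function of $U_{\hid(X)}$.

\paragraph{Step 2: Incomplete sequences.}
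Let $s$ be incomplete, with $S$, $A$ and $H$ as in Lemma~\ref{l:dom}. Then $U_{\hid(X)}$ is independent of $U_H$. On $\Omega_s$ we have $\E(d_v\mid U_H)\le\tau$ for all $v\in V\setminus S$, including $X$. The lemma gives
\begin{equation}\label{eq:incomplete}
\E(g_A\ind_{\Omega_s})\le(2/c_0)\,\E(\rho\ind_{\Omega_s}).
\end{equation}
Since $\rho_x\le g_A$ and $\varphi$ is independent of $g_A\ind_{\Omega_s}$, the incomplete sequences together contribute at most $(2/c_0)\,p_0\,\E\varphi$ to $\E(\varphi\rho_x)$.

\paragraph{Step 3: Complete sequences.}
For every $s$, the event $\Omega_s$ is contained in $\bigcap_{i\le m}E_i$, where
\begin{equation}\label{eq:Ei}
E_i=\{\E(d_{v_i}\mid U_{H_{i-1}})>\tau\},\qquad\Pp(E_i)\le\eps_{v_i}/\tau^2.
\end{equation}
The bound follows from the inequalities of Jensen and Markov. The event $E_i$ is determined by $U_{N_i}$.

After taking logarithms, \eqref{eq:sigma} is a linear covering program. By duality, there are $y_i\ge0$ with $\sum_{i:h\in N_i}y_i\le1$ for every $h$ and $\prod_i\eps_{v_i}^{y_i}=\sigma(s)$. Each $y_i$ is at most one, since $N_i\ne\emptyset$. Finner's inequality gives
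\begin{equation}\label{eq:finner}
\Pp(\Omega_s)\le\Pp\Big(\bigcap_iE_i\Big)\le\tau^{-2|V|}\sigma(s).
\end{equation}
No $N_i$ meets $\hid(X)$, so $\bigcap_iE_i$ is independent of $\varphi$. As $\rho_x\le\Lambda p_0$, each complete sequence contributes at most $C\Lambda p_0\sigma\,\E\varphi$.

Thus $\E(\varphi\rho_x)\le Cp_0(1+\Lambda\sigma)\E\varphi$ for every $\varphi$, which is the theorem.\qed

\section{Proof of Proposition~\ref{p:sigma}}

Under Condition~\ref{c:full}, requirement (ii) is automatic. So $\langle S\rangle$ is the component of $Y$ under links inside $S\cup\{Y\}$. In particular $v_i\in A_i$, and every free vertex with a hidden parent in $H_i$ belongs to $A_i$.

\begin{lemma}\label{l:trace}
Assume Condition~\ref{c:full}. Let $(v_1,\ldots,v_m)$ be a relay sequence, and let $w\in V\setminus A_m$ have a hidden parent in $H_m$. Then there is $I\subseteq\{1,\ldots,m\}$ with two properties. The sets $N_i$, $i\in I$, and $\hid(w)$ are pairwise disjoint. Some path of links from $Y$ to $w$ has its interior in $A_m$ and all its weak interior vertices in $\{v_i:i\in I\}$.
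\end{lemma}

\begin{proof}
Use induction on $m$. Let $j$ be the first index with $H_j\cap\hid(w)\ne\emptyset$. If $j=0$, take $I=\emptyset$ and a path through $A_0$.

Otherwise $w$ is linked to a vertex of $A_j\setminus A_{j-1}$. Follow links inside $A_j$ from that vertex toward $Y$. The last vertex before the first visit to $A_{j-1}$ cannot be free, so it is $v_j$. Hence $w$ is joined to $v_j$ through free vertices of $A_j\setminus A_{j-1}$. Apply the induction hypothesis to $(v_1,\ldots,v_{j-1})$ and the vertex $v_j$, and add $j$ to the resulting index set. Disjointness holds because $N_j\subseteq\hid(v_j)$ and because all the chosen sets $N_i$ lie in $H_{j-1}$, which misses $\hid(w)$.
\end{proof}

\emph{Part (a).} For a complete $s$, apply Lemma~\ref{l:trace} with $w=X$. Disjointness gives $\sigma(s)\le\prod_{i\in I}\eps_{v_i}$, which is at most the weight of a path from $Y$ to $X$.

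Conversely, list the weak interior vertices of any such path in order from $Y$, and stop as soon as $H_i$ meets $\hid(X)$. This gives a complete relay sequence $s$. Choose $h_i\in N_i$ and put $\delta_h=\prod_{i:h_i=h}\eps_{v_i}$. This is feasible in \eqref{eq:sigma}, so $\sigma(s)$ is at least the weight of the path.

\emph{Part (b).} Substituting $\delta_h=\eps^{x_h}$ gives
\[
\kappa=1+\min_{s\text{ complete}}\ \min\Big\{\sum_hx_h:\ x\ge0,\ \sum_{h\in N_i}x_h\ge1\text{ for all }i\Big\},
\]
with $\kappa=\infty$ if no complete sequence exists. The inner minimum is $0$ for the empty sequence, and is otherwise a rational number at least $1$. Table~\ref{tab:ex} exhibits $\kappa=1$ and $\kappa=\infty$.

For integers $n\ge j\ge1$, take $X\to Y$ and weak covariates $W_n\to\cdots\to W_1\to Y$. Let $U_1,\ldots,U_n$ be parents of $Y$. Give $W_i$ the $j$ cyclically consecutive parents $U_i,\ldots,U_{i+j-1}$ among these. Let one further hidden variable be a parent of $W_n$ and $X$ only. A transmitting set that avoids $X$ and contains $W_n$ contains every covariate. So each complete sequence lists all $n$ covariates, and its sets $N_i$ are the $n$ cyclic intervals. Summing the constraints gives $\sum_hx_h\ge n/j$, and $x_1=\cdots=x_n=1/j$ attains this. Hence $\kappa=1+n/j$.\qed

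\section{Proof of Theorem~\ref{t:upper}}

Write $\mu_0=\Pp(Y_0=1)$ and $\mu_E=\E\{Y(1-X)/e(Z)\}$. Then $\eta(\theta_E-\theta)=(\mu_0-\mu_E)/p_0$.

\paragraph{Part (a).}
Let $\beta^2=\eps_X(1+\Lambda\sigma)\le2$ and $\tilde\mu=\E\{Y(1-X)/\bar k_X(V)\}$. By \eqref{eq:pos}, $\bar k_X\ge\gamma/2$, so $\tilde\mu\le2p_0/\gamma$. Also
\[
\tilde\mu-\mu_0=\E\sum_{a:\,a_X=0}\frac{k_X(a)-\bar k_X(a)}{\bar k_X(a)}\,k_Y(a)\prod_{v\in V\setminus\{X\}}k_v(a).
\]
The Cauchy--Schwarz inequality and Theorem~\ref{t:risk} give
\[
|\tilde\mu-\mu_0|\le\frac2\gamma\,\E(d_X\rho_0)\le\frac2\gamma\{\mu_0\,\E(d_X^2\rho_0)\}^{1/2}\le C\beta(p_0\mu_0)^{1/2}.
\]
This implies first $\mu_0\le Cp_0$, and then $|\tilde\mu-\mu_0|\le C\beta p_0$.

The noise of $X$ is independent of $(Z,U)$, and $\pa(X)\subseteq Z$. So $e(z)=\E\{k_X(a)\mid Z=z\}$ whenever $a_X=0$ and $a_Z=z$. It follows that $|e(z)-\bar k_X(a)|\le\E\,d_X/\gamma\le\beta/\gamma$. Since $e\ge\gamma$, we obtain $|\mu_E-\tilde\mu|\le C\beta p_0$.

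\paragraph{Part (b).}
If $\Lambda\sigma\ge1$, part (a) suffices. Assume $\Lambda\sigma<1$. Fix $a$ with $a_X=0$, suppress it from the notation, and put $K=\prod_{v\in Z}k_v$. Then $e=\E(k_XK)/\E K$. Let a prime denote evaluation at an independent copy $U'$ of $U$. The contribution of $a$ to $\mu_E-\mu_0$ is
\[
\frac{\E(k_YKk_X)}{e}-\E(k_YK)=\frac{\E\{k_YKK'(k_X-k_X')\}}{\E(k_XK)}.
\]
The denominator is $\Pp(V=a)\ge\gamma$. Split the numerator according to the events $\Omega_s$ of the search run on $U$. Fix $s$, and put $A=A_m$, $H=H_m$ and $f=\ind_{\Omega_s}\prod_{v\in A}k_v$. Then $f$ is a function of $U_H$, and
\begin{equation}\label{eq:f}
0\le f\le\Lambda p_0\ind_{\Omega_s},\qquad\E f\le Cp_0.
\end{equation}
The second bound follows from \eqref{eq:incomplete} if $s$ is incomplete, and from \eqref{eq:finner} and $\Lambda\sigma<1$ if $s$ is complete. We must bound
\[
\E\Big\{f\prod_{v\in A\setminus\{Y\}}k_v'\ \cdot\ (k_X-k_X')\prod_{v\in Z\setminus A}k_vk_v'\Big\}.
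\]
For each weak $v\in Z\setminus A$, write $k_vk_v'=\bar k_v^2+r_v$, where $|r_v|\le\min\{1,d_v+d_v'\}$. Expand the product. Consider the term in which the factors $r_v$ are taken for $v\in S$. Let $\Gamma$ be the component of $X$ under links inside $\{X\}\cup S\cup(F\setminus A)$.

Suppose $\hid(\Gamma)\cap H=\emptyset$. Exchange $U_h$ and $U_h'$ for all $h\in\hid(\Gamma)$. This preserves the joint law and changes the sign of $k_X-k_X'$. Every other factor is either symmetric under the exchange or does not involve these variables. The term is therefore zero.

Otherwise, take a shortest path of links in $\Gamma$ from $X$ to a vertex $w$ with a hidden parent in $H$, allowing $w=X$. The vertex $w$ is weak, since it would belong to $A$ if it were free. By minimality, no other vertex of the path has a hidden parent in $H$, and no hidden variable is a parent of three of its vertices. Let $P$ be the set of weak vertices of the path, including $X$ and $w$. The term is at most $\E\{f\prod_{v\in P}(d_v+d_v')\}$ in absolute value. Apply Finner's inequality with all $y_i=1/2$, conditionally on $U_H$. Then use the Cauchy--Schwarz inequality and \eqref{eq:f}. This gives
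\begin{align*}
\E\Big\{f\prod_{v\in P}(d_v+d_v')\Big\}
&\le\E\big[f\,\E\{(d_w+d_w')^2\mid U_H\}^{1/2}\big]\prod_{v\in P\setminus\{w\}}2\eps_v^{1/2}\\
&\le Cp_0\Big[\Lambda\,\E\{\ind_{\Omega_s}(d_w+d_w')^2\}\prod_{v\in P\setminus\{w\}}\eps_v\Big]^{1/2}.
\end{align*}
Take $I$ from Lemma~\ref{l:trace}. The events $E_i$, $i\in I$, and the variable $d_w+d_w'$ are mutually independent. By \eqref{eq:Ei},
\[
\E\{\ind_{\Omega_s}(d_w+d_w')^2\}\le C\eps_w\prod_{i\in I}\eps_{v_i}.
\]
Joining the path from $Y$ to $w$ in Lemma~\ref{l:trace} with the path from $w$ to $X$ gives a path of links from $Y$ to $X$. Proposition~\ref{p:sigma}(a) then yields $\prod_{i\in I}\eps_{v_i}\prod_{v\in P}\eps_v\le\eps_X\sigma$. So the term is at most $Cp_0(\Lambda\eps_X\sigma)^{1/2}$. Summing over the finitely many $a$, $s$ and $S$ proves (b).

\paragraph{Part (c).}
We have $|e_0(z)-e(z)|\le\Pp(Y=1\mid Z=z)\le p_0/\gamma$, with $e\ge\gamma$ and $e_0\ge\gamma-p_0\ge\gamma/2$. Hence $\eta\,|\theta_A-\theta_E|\le2p_0/\gamma^3$.\qed

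\section{Proof of Theorem~\ref{t:lower} and Corollary~\ref{c:window}}

We treat each covariate as a vector of $|\cH|+1$ bits. For a larger state space, fix a map onto such vectors and draw uniformly within its fibers. All bits of $V$ will be independent and fair, so $\Pp(V=a)\ge|\cA|^{-2}$ and Assumption~\ref{a:pos} holds. No covariate will use the value of $X$. Sums of bits are taken modulo two.

\paragraph{Step 1: Sending one bit to the outcome.}
Each covariate will be either \emph{active} or not, according to a rule given in Step~2. Free covariates are always active. Let $A$ be a transmitting set that avoids $X$, and let $M$ be a bit stored in a hidden parent of some $v^\circ\in A$. Reserve one coordinate of each covariate for $M$.

Choose a spanning tree of links in $A$. For each edge, store a new fair bit in a common hidden parent of its endpoints. Let $\pi_v$ be the sum of these bits over the edges at $v$. Then $\sum_{v\in A}\pi_v=0$, and the $\pi_v$ with $v\ne Y$ are independent and fair. Choose also a child $n(v)\in A$ for each $v\in A\setminus\{Y\}$. If $v\in A\setminus\{Y\}$ is active, its reserved coordinate is
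\[
c_v=\pi_v+M\,\ind(v=v^\circ)+\sum_{u:\,n(u)=v}c_u.
\]
All other coordinates are private fair bits. The same formula at $v=Y$ defines a bit $\widehat M$, which the mechanism of $Y$ can compute from its parents.

Condition on $M$ and on which covariates are active. Each $c_v$ is an independent fair bit plus a function of earlier coordinates, so the coordinates are independent and fair. If all of $A\setminus\{Y\}$ is active, then $\widehat M=M$. If some $v$ is inactive, then $\pi_v$ enters $\pi_Y=\sum_{u\ne Y}\pi_u$ and enters no coordinate. In that case $\widehat M$ is fair and independent of the coordinates.

Different messages use different coordinates and independent edge bits. The activity rules and $X$ will not use the edge bits. Hence the covariates are independent of $X$ and all decoded bits jointly.

Averaging over its edge bits makes the output of an active covariate uniform. Suppose $v$ is active when a hidden event of probability $\delta$ occurs and a private coin with success probability $t_v$ succeeds. Then $d_v\le t_v$ on that event and $d_v=0$ off it, so
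\begin{equation}\label{eq:budget}
\E\,d_v^2\le\delta\,t_v^2.
\end{equation}

\paragraph{Step 2: A confounded subpopulation of mass $1/\Lambda$.}
We construct an event $\Omega$ and a bit $\widehat T$ that $Y$ can compute without using $X$. They will satisfy $\Pp(\Omega)=1/\Lambda$, and given $\Omega$, the bits $X$ and $\widehat T$ will be fair with correlation $t$. The construction uses independent Bernoulli variables, called flags, stored in hidden variables. The event $\Omega$ is that all flags equal one. Weak covariates not mentioned below are never active.

\emph{Case 1: $\Lambda\sigma\ge1$.} Take a complete sequence of value $\sigma$ and an optimal $\delta$ in \eqref{eq:sigma}. Store a flag of mean $\delta_h$ in each $h\in\bigcup_iN_i$. Let $v_i$ be active when all flags in $N_i$ equal one. Pick $h^*\in H_m\cap\hid(X)$, which lies in no $N_i$. Store in it a flag of mean $q=1/(\Lambda\sigma)$ and a fair bit $T$. If this flag equals one, $X$ copies $T$ with probability $t$. In all other cases $X$ is a private fair bit. Then $\Pp(\Omega)=\sigma q=1/\Lambda$. Assumption~\ref{a:weak} holds by \eqref{eq:budget} and because $\E\,d_X^2\le qt^2\le\eps_X$.

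Send the flag stored in $h$ through the first $A_i$ with $h\in H_i$, and send $T$ through $A_m$. On $\Omega$ all messages are decoded correctly. Conversely, suppose all decoded flags equal one. If $v_1,\ldots,v_{i-1}$ are active, then all flags in $H_{i-1}$ are decoded correctly, so $v_i$ is active. By induction every $v_i$ is active, and $\Omega$ occurs. Thus $Y$ can compute $\ind_\Omega$ exactly, and $\widehat T=T$ on $\Omega$.

\emph{Case 2: $\Lambda\sigma<1$ and Condition~\ref{c:full} holds.} If $\sigma=0$, then $t=0$; let $X$ be a private fair bit and let $Y$ generate $\Omega$ and $\widehat T$ from its own noise. Otherwise take, among the paths of links from $Y$ to $X$ of weight $\sigma$, one with the fewest vertices. Its links use distinct hidden variables. Let $v_1,\ldots,v_m$ be its weak interior vertices in order from $Y$. Let $j$ be the first index with $\Lambda\eps_{v_1}\cdots\eps_{v_j}<1$, and put $q=1/(\Lambda\eps_{v_1}\cdots\eps_{v_{j-1}})$, so that $\eps_{v_j}<q\le1$.

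For $i\le j$, store a flag in a hidden parent that $v_i$ shares with its predecessor on the path. Its mean is $\eps_{v_i}$ for $i<j$ and $q$ for $i=j$. The activity rules are as follows.
\begin{itemize}
\item For $i<j$, $v_i$ is active when its flag equals one.
\item When its flag equals one, $v_j$ is active with probability $(\eps_{v_j}/q)^{1/2}$, and otherwise it is inactive.
\item For $i>j$, $v_i$ is active with probability $\eps_{v_i}^{1/2}$.
\end{itemize}
Store a fair bit $T$ in a hidden parent that $X$ shares with its predecessor. Let $X$ copy $T$ with probability $\eps_X^{1/2}$, and be a private fair bit otherwise. Assumption~\ref{a:weak} holds as before, and $\Pp(\Omega)=1/\Lambda$.

Send the flag of $v_i$ through the part of the path before $v_i$. Send $T$ through the whole path without $X$. The induction of Case~1 shows that $Y$ can compute $\ind_\Omega$. Given $\Omega$, the probability that all covariates on the path are active and $X$ copies $T$ is
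\[
(\eps_{v_j}/q)^{1/2}\prod_{i>j}\eps_{v_i}^{1/2}\cdot\eps_X^{1/2}=(\Lambda\sigma\eps_X)^{1/2}=t.
\]
In that event $X=\widehat T$. Otherwise $X$ and $\widehat T$ are independent fair bits.

\paragraph{Step 3: Two outcome mechanisms.}
Put $J=\ind_\Omega(2\widehat T-1)$. For $b\in\{-1,1\}$, Step~2 gives
\[
\Pp(J=b\mid X=1)=\frac{1+bt}{2\Lambda},\qquad\Pp(J=b\mid X=0)=\frac{1-bt}{2\Lambda}.
\]
With a private uniform variable $\omega$ on $[0,1]$, define model $b$ by
\[
Y_x=\ind\Big\{\omega\le\alpha_x+\frac{\Lambda p_0}{2}\ind(J=b)\Big\},\qquad
\alpha_0=\frac{p_0(1+bt)}4,\quad\alpha_1=\frac{p_0(5-bt)}4.
\]
We have $0\le\alpha_0\le\alpha_1\le3p_0/2\le\Lambda p_0/2$, so Assumptions~\ref{a:ceil} and~\ref{a:mono} hold. In both models, $\Pp(Y=1\mid X=0)=p_0/2$, $\Pp(Y=1\mid X=1)=3p_0/2$, and the covariates are independent of $(X,Y)$. The observed laws therefore agree, with prevalence $p_0$ and $\eta=3/4$. Finally,
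\[
\PN=\frac{\alpha_1-\alpha_0}{3p_0/2}=\frac{2-bt}{3}.
\]
This proves (a) and gives $\Delta\ge t/4$. If $\Lambda\eps_X\sigma\le1$, the upper bound follows from Theorem~\ref{t:upper}(a) when $\Lambda\sigma\ge1$, and from Theorem~\ref{t:upper}(b) under Condition~\ref{c:full}. Otherwise $t=1$, and $\eta\,|\theta_E-\PN|\le1/\gamma$ because $e\ge\gamma$. This proves (b).

Corollary~\ref{c:window}(a) follows from Theorem~\ref{t:upper}(a) and (c). If $\eps_X\sigma/p_0$ stays above a positive constant along a subsequence, then $\sigma/p_0\ge1$ eventually along it, since $\eps_X\to0$. Theorem~\ref{t:lower} then gives Corollary~\ref{c:window}(b).\qed

\section{Proof of Theorem~\ref{t:point}}

Let $k_v^*$ and $k_Y^*$ be the factors of $P^*$. Positivity gives $k_v^*\ge\gamma$ for $v\in V$, and $k_Y^*\le p_0/\gamma$.

Take a complete sequence of value $\sigma$ and an optimal $\delta$. Put $A=A_m$ and $H=H_m$, and write $N(v_i)=N_i$. Since $F=\emptyset$, we have $A_0=\{Y\}$. List $A$ as $w_0=Y,w_1,\ldots,w_l$, in order of first appearance in $A_0\subseteq\cdots\subseteq A_m$, with children before parents in case of ties. Then each $w_j$ with $j\ge1$ has a child among $w_0,\ldots,w_{j-1}$, and
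\begin{equation}\label{eq:order}
N(w_j)\subseteq\hid(\{w_0,\ldots,w_{j-1}\}).
\end{equation}
Pick $h^*\in H\cap\hid(X)$, and put $N(X)=\{h^*\}$. As $h^*$ lies in no $N_i$, we have $\delta_{h^*}=1$; reset it to $\eps_X$. Now $\prod_{h\in H}\delta_h=\eps_X\sigma$. Let $B=\{w_1,\ldots,w_l,X\}$.

\paragraph{Step 1: Hidden variables.}
Each $h\in H$ stores a flag of mean $\delta_h$ and a label $L_h$ that is uniform on $\cA$. For each $v\in B$, choose $h(v)\in N(v)$ and store in it a Bernoulli switch $\zeta_v$ of mean $\gamma$. All these variables are independent. Say that $h$ \emph{agrees with} $a\in\cA$ if $L_h=a$ and its flag and all its switches equal one. Say that $w_j$ \emph{inspects} $h$ if $j$ is the first index with $h\in\hid(w_j)$.

\paragraph{Step 2: Mechanisms.}
A variable $v\in V\setminus B$ uses $k_v^*$. So does a variable $v\in B$, unless all flags in $N(v)$ equal one. In that event, let $a=L_{h(v)}$ and define a point mass $\chi_v$ as follows. For $v=X$, it is at $a_X$. For $v=w_j$, perform a test, which passes if the observed parents of $v$ equal $a_{\pa(v)}$ and every $h$ inspected by $v$ agrees with $a$. Then $\chi_v$ is at $a_v$ if the test passes, and at some other value if it fails. The variable $v$ is drawn from
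\[
\chi_v\ \text{ if }\zeta_v=1,\qquad\frac{k_v^*-\gamma\chi_v}{1-\gamma}\ \text{ if }\zeta_v=0.
\]
The second expression is a probability distribution because $k_v^*\ge\gamma$.

By \eqref{eq:order}, $\chi_{w_j}$ involves only the switches of $w_{j+1},\ldots,w_l$ and $X$, while $\chi_X$ involves none. Averaging $k_v$ over $\zeta_v$ therefore gives $k_v^*$. So $\bar k_v=k_v^*$, and $d_v$ vanishes outside an event of probability $\prod_{h\in N(v)}\delta_h\le\eps_v$. This is Assumption~\ref{a:weak}.

Next, average $\prod_{v\in V}k_v$ over $\zeta_{w_1},\ldots,\zeta_{w_l},\zeta_X$, in this order. At each stage the current switch occurs in only one remaining factor, which becomes $k_v^*$. Hence $V$ has exactly its law under $P^*$.

\paragraph{Step 3: What the outcome can verify.}
The mechanism of $Y$ draws a private uniform label $L_Y\in\cA$. Let $E_a$ be the event that $L_Y=a$, that the observed parents of $Y$ other than $X$ take their values in $a$, and that all hidden parents of $Y$ agree with $a$. No covariate descends from $X$, so $E_a$ is unaffected by interventions on $X$.

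On $E_a$, every $w_j$ passes its test with label $a$. To see this, suppose it holds for $w_1,\ldots,w_{j-1}$. By \eqref{eq:order}, all of $N(w_j)$ agrees with $a$, so $w_j$ is drawn from $\chi_{w_j}$ with label $a$. A child among $w_0,\ldots,w_{j-1}$ has checked that $w_j$ equals $a_{w_j}$. The test of $w_j$ must therefore have passed. Consequently all of $H$ agrees with $a$, and $X=a_X$.

Let $D$ consist of $B$ and all observed parents of vertices in $A$. We have shown that $E_a$ is the event that $L_Y=a$, all of $H$ agrees with $a$, and $V_D=a_D$; the reverse inclusion is immediate. Thus, for $a'\in\cA$,
\begin{equation}\label{eq:Ea}
\Pp(E_a,\,V=a')=\lambda\,\ind(a_D'=a_D)\prod_{v\in V\setminus B}k_v^*(a'),\qquad
\lambda=|\cA|^{-|H|-1}\gamma^{\,l+1}\eps_X\sigma.
\end{equation}

\paragraph{Step 4: Potential outcomes.}
Put $\phi(a)=k_Y^*(a)\prod_{v\in B}k_v^*(a)$. Since $\pa(X)\subseteq\pa(Y)$, this depends only on $a_D$. Let $n_D$ be the number of configurations with a given restriction to $D$.

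On $E_a$, let $Y_1=1$ with probability $\phi(a)/(\lambda n_D)$. Outside $\bigcup_aE_a$, let $Y_1=0$. The probability used is at most $p_0/(\gamma\lambda)$, which is at most $\Lambda p_0\le1$ once $\Lambda\eps_X\sigma\ge C$. Let $Y_0=Y_1$, except that on the events $E_a$ with $a_X=1$, we set $Y_0=0$ with probability $u$ by a further private coin. Assumptions~\ref{a:ceil} and~\ref{a:mono} hold.

Since $X=a_X$ on $E_a$, the factual outcome is $Y=Y_1$, and $\PN=u$. Multiplying \eqref{eq:Ea} by $\phi(a)/(\lambda n_D)$ and summing over $a$ gives
\[
\Pp(Y=1,\,V=a')=k_Y^*(a')\prod_{v\in V}k_v^*(a').
\]
Together with Step~2, this shows that the observed law is $P^*$.\qed

\end{document}
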